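# Optimal Hit Ratios in Multi-Turn LLM Serving: From the Mean-Field Limit to the $1/N$ Term for Regular Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server for multi-turn large language model (LLM) conversations must decide which key-value (KV) blocks to keep between turns. Gao, Simchi-Levi and Yao found the limiting hit ratio of least-recently-used (LRU) eviction as the capacity $N$ and the arrival rate grow in proportion. They also showed that LRU with optimized workflow quotas (WAQ-LRU) does at least as well. We determine the best hit ratio over *all* online policies that know the workload law and do not prefetch. Its limit $h^*$ is the value of a one-dimensional convex problem. This requires only a finite mean workload per conversation and continuous conditional return-time laws. Suppose also that the workload has all moments, return-time densities are uniformly Lipschitz, memory is scarce, and every turn may be the last. Then a least-slack rule comes within $O(1/N)$ of $h^*$. If moreover there are finitely many return-time laws and the optimal timers are nondegenerate, the optimal hit ratio is $h^*-c/N+o(1/N)$ for an explicit $c>0$, and the rule attains this expansion. We also find the $1/N$ term for LRU under moment, smoothness and aperiodicity conditions. WAQ-LRU can have limit $0$ while $h^*$ is arbitrarily close to $1$.

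## 1. Introduction

Each turn of an LLM conversation needs the KV blocks of all earlier turns. Blocks still in memory are reused and the others are recomputed. The reused fraction, called the *hit ratio*, therefore drives both cost and latency. Gao et al. (2026) introduced the multi-turn conversation model (MCM) to study it. We strengthen their description of LRU and solve the optimization problem over all online eviction policies.

### 1.1. Describing the Hit Ratio Beyond Its Limit

Theorem 1 of Gao et al. (2026) gives the limiting LRU hit ratio, without a rate. It assumes an exponential moment for session sizes, i.i.d. times between turns with a Lipschitz distribution function, and independence among times, sizes and the number of turns. Production session sizes, however, are heavy-tailed (Liu et al. 2026).

> *Research question 1: Which assumptions does the limit need, and how far from it is a finite cache?*

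### 1.2. Optimizing the Hit Ratio Beyond Quotas

Theorem 4 of Gao et al. (2026) states that the best workflow-aware quota LRU (WAQ-LRU) policy is no worse than LRU in the limit. It does not bound what other policies can achieve.

> *Research question 2: What is the largest hit ratio of any online policy, and which policy attains it?*

### 1.3. Main Contributions

1. ***Hit Ratio Characterization.*** With a finite mean workload and continuous return-time laws, we find the limit for a class of policies that includes LRU. Dependence within a conversation is arbitrary (Theorem 1). Under moment, smoothness and aperiodicity conditions, we find the $1/N$ term for LRU (Theorem 2).

2. ***The Optimal Limit.*** Under the assumptions of Theorem 1, an explicit number $h^*$ bounds every online policy at every capacity and is attained in the limit (Theorem 3). In the original MCM with differentiable return-time laws and scarce memory, WAQ-LRU falls short unless every workflow that receives memory has a geometric number of turns (Corollary 1).

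3. ***The Optimal $1/N$ Term.*** With all moments, uniformly Lipschitz densities, scarce memory and timers that sometimes expire, a least-slack policy is within $O(1/N)$ of $h^*$. Ties in the limiting problem are allowed (Theorem 4). For regular workloads (Definition 2), we find the exact $1/N$ term of the optimal hit ratio and show that this policy attains it (Theorem 5). This is our main result.

**Organization.** Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 answer the two questions, and Section 6 concludes. The proofs are in the appendices.

### 1.4. Notation

We write $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $\bar G=1-G$. Constants $C$ may change from line to line and do not depend on $N$ or on time.

## 2. Prior Work

### 2.1. Analyses of LRU

The approximation of LRU by a fixed time-to-live (TTL) goes back to Fagin (1977) and Che et al. (2002). Olmos et al. (2015, Theorem 7) obtain its $1/N$ correction for equal-size documents under Poisson cluster traffic, and suggest random sizes as an extension. Theorem 2 treats random, growing sizes. Its proof starts from the first-passage representation used by them and by Gao et al. (2026).

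### 2.2. Optimal Timers and Hazard-Rate Policies

Pricing memory and choosing each item's timer separately is a known way to handle a constraint on *average* occupancy (Bilardi and Versaci 2013, Ferragut et al. 2016, Li et al. 2019). Our formula for $h^*$ applies this idea.

Under a hard capacity, Panigrahy et al. (2021) and Carrasco et al. (2024) show that storing the items of highest request intensity is optimal for a fixed catalog of equal-size items. That policy may load an item before it is requested, which our model forbids.

Elsayed et al. (2024) simulate a rule that evicts the item with the least remaining TTL and extends timers while space remains. They remark that it is hard to analyze. With equal weights, our policy is a version of that rule. Our contribution is its analysis, the choice of weights and of the order among zero-timer items, and the matching bound for all policies.

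### 2.3. Stochastic Control for LLM Serving

Zhang et al. (2025) prove optimality of an LRU variant for a latency objective in a model with exponential clocks. Miao et al. (2026) optimize routing and retention jointly in a finite-state, finite-horizon model. At scale $n$ they lose $O(\sqrt{n\log n})$ completed turns against a fluid bound. Their model has decisions that ours lacks, so neither result contains the other. For retention alone, our loss per unit time stays bounded as the scale grows, under the conditions of Theorem 4 with $\beta=1$. Gaps of order $1/N$ are also known for classes of weakly coupled Markov decision processes (Hong et al. 2026).

## 3. The Model

### 3.1. A General Multi-Turn Conversation Model

The cache holds $N$ blocks. Conversations are i.i.d. and arrive as a Poisson process on $\mathbb R$ of rate $N\lambda$. A conversation has $M<\infty$ turns, or *accesses*, with integer session sizes $1\le R_1\le\dots\le R_M$. The time from turn $j$ to the next is $W_j>0$, and $W_M=\infty$.

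The *state* $X_j$ records everything observed about the conversation through turn $j$: its workflow label, its sizes, its earlier gaps and any side information. It takes values in a standard Borel space. We append an independent uniform variable at each turn, so that functions of the state can randomize. Nothing is revealed between turns, and termination is not announced. Put

$$G_x(t)=\mathbb P(W_j\le t\mid X_j=x),\qquad p_x=G_x(\infty):=\lim_{t\to\infty}G_x(t),\qquad A_x(t)=\int_0^t\bar G_x(a)\,da .$$

A block held for at most time $t$ is reused with probability $G_x(t)$ and occupies memory for mean time $A_x(t)$.

**Throughout, each $G_x$ is continuous and $Q=\sum_{j\le M}R_j$ has finite mean.** Define

$$\mu(\cdot)=\lambda\,\mathbb E\sum_{j\le M}R_j\mathbf 1\{X_j\in\cdot\},\qquad \Lambda=\lambda\,\mathbb EQ,\qquad \langle f\rangle=\int f_x\,\mu(dx).$$

We often omit the subscript $x$, and write $R$ for the session size in state $x$.

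The MCM of Gao et al. (2026), which we call the *original MCM*, is a special case. There, turn $j$ of workflow $c$ has $G_x=p_{c,j}F_c$, where $p_{c,j}=\mathbb P(M_c>j\mid M_c\ge j)$ and $F_c$ is the distribution function of the time between turns.

### 3.2. Online Policies and the Hit Ratio

An *episode* runs from one turn of a conversation to the next, and is *live* in between. Its *age* is the time since it began. When it begins, its $R$ blocks become resident. Those still resident when it ends are *hits*.

An *online policy* may evict at any time, using the workload law, all past observations and an independent random seed. At most $N$ blocks may remain after each access. An evicted block is not restored before the next turn. Within a session, eviction starts from the suffix, so the resident blocks form a reusable prefix.

The cache is empty at time $0$. Let $H(t)$ be the expected number of hits by time $t$. The hit ratio $h^{\pi,(N)}$ of policy $\pi$ is any limit point of $H(t)/(N\Lambda t)$ as $t\to\infty$. Our results hold for every choice of limit point. Let $h^{\mathrm{OPT},(N)}$ be the supremum over online policies. Unlimited memory gives $h_{\max}=\langle p\rangle/\Lambda$.

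### 3.3. Assumptions for Convergence Rates

The following assumptions are used only where stated.

**Assumption 1.** All moments of $Q$ are finite.

**Assumption 2 (with exponent $\beta\in[0,1]$).** The $G_x$ have densities satisfying $g_x\le C$ and $|g_x(s)-g_x(t)|\le C|s-t|^\beta$, uniformly in $x$.

The original MCM satisfies both, with $\beta=0$.

## 4. Mean-Field Asymptotics under Timers and under LRU

*Timers* are a measurable map $x\mapsto T_x\in[0,\infty]$. A block is *unexpired* while its age is less than $T_x$, and *expired* afterwards.

**Definition 1.** A policy *respects* $T$ if it evicts unexpired content only while the cache is over capacity and holds no expired block, and then only one block or one session at a time.

**Theorem 1 (Hit Ratio Convergence).** *Suppose $\langle A(T)\rangle\le1$ and each $\pi_N$ respects $T$. Then*

$$\liminf_{N\to\infty} h^{\pi_N,(N)}\ge\langle G(T)\rangle/\Lambda .$$

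*If $\langle A(T)\rangle=1$, then $h^{\pi_N,(N)}\to\langle G(T)\rangle/\Lambda$.*

Let $d(t)=\langle A(t)\rangle$. Every conversation has a last turn, so $\lambda\le d'\le\Lambda$, and $d(t_0)=1$ has a unique solution. Whole-session LRU and block-level LRU both respect the constant timer $t_0$. Their hit ratios therefore converge to

$$h^{\mathrm{LRU},\infty}=\langle G(t_0)\rangle/\Lambda .$$

In the original MCM, $d$ is the mean displacement curve and $t_0$ is the mean-field TTL. Thus Theorem 1 contains Theorem 1 of Gao et al. (2026) and their mixed-workflow hit ratio limit.

For the next term, put $v(t)=\langle R\,A(t)\rangle$ and $\Gamma_x=G_x\circ d^{-1}$.

**Theorem 2 (The $1/N$ Term for LRU).** *Let Assumptions 1 and 2 hold with $\beta=1$, and let each $g_x$ be differentiable at $t_0$. Suppose the session sizes of positive mass under $\bar G_x(t_0)\mu(dx)$ have greatest common divisor one. Then whole-session LRU satisfies*

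$$h^{\mathrm{LRU},(N)}=h^{\mathrm{LRU},\infty}+\frac1{N\Lambda}\left\langle\Gamma'(1)\Big(\frac12+\frac{v'(t_0)}{2d'(t_0)}-R\Big)+\frac{v(t_0)}2\,\Gamma''(1)\right\rangle+o(1/N).$$

The first part of the correction comes from the session's own size and from the overshoot at eviction. It vanishes for unit sizes. The second part comes from fluctuations of the eviction age. Both theorems are proved in Appendix A.

## 5. Hit Ratio Optimization over All Online Policies

We first find the optimal limit, then give a policy that approaches it quickly, and finally identify the optimal $1/N$ term. The proofs are in Appendix B.

### 5.1. The Optimal Mean-Field Hit Ratio

Charge a price $\nu$ per block per unit time, and define

$$h^*=\frac1\Lambda\min_{\nu\ge0}\Big\{\nu+\Big\langle\sup_{0\le t<\infty}\big(G(t)-\nu A(t)\big)\Big\rangle\Big\}.\tag{1}$$

From now on, $\nu$ denotes a minimizer and $\phi_x=G_x-\nu A_x$. We say that *memory is scarce* if $h^*<h_{\max}$. This forces $\nu>0$. Timers are *optimal* if $\langle A(T)\rangle\le1$ and $\langle G(T)\rangle=\Lambda h^*$.

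**Theorem 3 (Optimal Limit).** *For every $N$, we have $h^{\mathrm{OPT},(N)}\le h^*$. Optimal timers exist, and the hit ratios of any policies that respect them converge to $h^*$.*

In the limit, WAQ-LRU gives a single timer to all turns of a workflow. This restriction can be costly.

**Corollary 1 (Suboptimality of WAQ-LRU).** *Consider the original MCM.*

*(a) Suppose memory is scarce and every $F_c$ is differentiable on $(0,\infty)$. If a WAQ-LRU policy has limit $h^*$, then $M_c$ is geometric for every workflow with a positive quota.*

*(b) For each $\varepsilon>0$ there is a single-workflow instance in which $h^*>1-\varepsilon$, while LRU and WAQ-LRU have limit $0$.*

### 5.2. The Weighted Least-Slack Policy

Fix optimal timers and measurable weights $w_x\in[w_-,w_+]\subset(0,\infty)$. An episode is *admitted* if $T_x>0$, and is a *filler* otherwise. An admitted block of age $a$ has *score* $w_x(T_x-a)$, which may be negative.

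> **Algorithm 1: Weighted Least Slack (WLS).** After an access, make all blocks of the new episode resident. While more than $N$ blocks are resident:
> 1. If a filler block is resident, evict one with the least $g_x(0)$.
> 2. Otherwise, evict a block with the least score.

With equal weights, admitted blocks are simply ordered by last access time plus $T_x$. Define the rate at which timers expire by

$$\gamma=\langle\bar G(T)\mathbf 1\{0<T<\infty\}\rangle .$$

**Theorem 4 (Optimality Gap).** *Let Assumptions 1 and 2 hold, let memory be scarce, and suppose $\gamma>0$. The last condition is automatic if $p_x<1$ for all $x$. Then, for any weights as above,*

$$0\le h^*-h^{\mathrm{WLS},(N)}\le C\,N^{-(1+\beta)/2}.$$

For Lipschitz densities the gap is thus $O(1/N)$. The theorem requires neither monotone hazard rates nor unique optimal timers.

### 5.3. The Optimal Hit Ratio to Second Order

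**Definition 2.** A workload is *regular* if Assumptions 1 and 2 hold with $\beta=1$, memory is scarce, there are finitely many distinct $G_x$, and every state is of one of the following kinds.

- *Rejected:* $T_x=0$ is the unique maximizer of $\phi_x$ on $[0,\infty]$, and $g_x(0)<\nu$.
- *Timed:* $\phi_x$ has a unique maximizer $T_x$ on $[0,\infty]$, with $0<T_x<\infty$, and $\phi_x''(T_x)$ exists and is negative.
- *Pinned:* $T_x=\infty$ maximizes $G_x-\nu'A_x$ for some $\nu'>\nu$.

We also require the timed states to have positive $\mu$-mass.

For a timed state, uniqueness gives $\bar G_x(T_x)>0$. Its weight is the rate at which its hazard rate falls at expiry:

$$w_x=-\phi_x''(T_x)/\bar G_x(T_x).\tag{2}$$

Other states get weight one. Put

$$\sigma^2=\langle R\,A(T)\rangle,\qquad \rho=\big\langle w^{-1}\bar G(T)\mathbf 1\{0<T<\infty\}\big\rangle .\tag{3}$$

For $y\in[0,\infty]$, call a state *$y$-preferred* if it is admitted or if $g_x(0)>y$. For $a\ge0$, give turn $j$ the value

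$$\Delta_j^{y,a}=R_{j-1}\mathbf 1\{W_{j-1}\le T_{X_{j-1}}+a\}-R_j\mathbf 1\{X_j\text{ is $y$-preferred}\},\tag{4}$$

where the first term is zero for $j=1$. Let $L_y$ be the compound Poisson process with jump measure $\lambda\,\mathbb E\sum_{j\le M}\mathbf 1\{\Delta_j^{y,0}\in\cdot\}$, and set

$$q(y)=\mathbb E\sup_{u\ge0}L_y(u).$$

**Theorem 5 (Optimal $1/N$ Term).** *For a regular workload,*

$$h^{\mathrm{OPT},(N)}=h^*-\frac{\kappa}{N\Lambda}+o(1/N),\qquad \kappa=\frac{\sigma^2}{2\rho}+\int_0^\nu q(y)\,dy\in(0,\infty).$$

*WLS with the weights (2) satisfies the same expansion.*

The two parts of $\kappa$ have different causes. The number of unexpired blocks fluctuates around $N$ with variance $N\sigma^2$. The cheapest way to absorb this is to shift eviction ages at equal marginal cost, which loses $\sigma^2/(2\rho)$ hits per unit time.

In addition, a returning session may release more space than is claimed at once by valuable blocks. That space stays empty, or holds fillers, for a time of order $1/N$. The integral is the resulting loss. It vanishes if the successor of an admitted episode is always admitted.

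**Example 1.** In the original MCM, let $F_c$ be exponential with rate $\omega_c$. Suppose the $p_{c,j}$ take finitely many values, all below one and not all zero. The hazard rate $k=g/\bar G$ starts at $p_{c,j}\omega_c$ and satisfies $k'=-k(\omega_c-k)$. The workload is therefore regular unless some $p_{c,j}\omega_c$ equals $\nu$. Turns with $p_{c,j}\omega_c<\nu$ are rejected. The others have

$$T_{c,j}=\frac1{\omega_c}\log\frac{p_{c,j}(\omega_c-\nu)}{(1-p_{c,j})\nu},\qquad w_{c,j}=\nu(\omega_c-\nu).$$

## 6. Conclusion

We determined the optimal limiting hit ratio for multi-turn conversations and, for regular workloads, its exact $1/N$ correction. One eviction rule attains both. The results are theoretical and assume a known workload law. They do not cover prefixes shared between conversations or the unhashable tail blocks of Gao et al. (2026). When optimal timers tie, Theorem 4 still applies under its hypotheses, but the exact next term remains open.

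## Appendix A. Proofs of Results in Section 4

### A.1. Accounting for Hits and Memory

Consider a block $b$ of an episode that begins at time $t_b\ge0$ in state $x$ and lasts for time $W$. Let $\tau_b$ be the age at which the policy would evict $b$ if the conversation never returned. The actual run agrees with this hypothetical run until the episode ends. Hence $b$ is resident at age $a$ exactly when $a<W\wedge\tau_b$.

By the Mecke equation (Last and Penrose 2017, Theorem 4.1), the other conversations, seen from a given one, form an independent copy of the input. The age $\tau_b$ is determined by them, the seed, $(t_b,x)$ and the position of $b$. In an expected sum over blocks, we may therefore integrate $W$ against $G_x$ with $\tau_b$ fixed. The pairs $(t_b,x)$ have mean measure $N\,dt\,\mu(dx)$.

For a horizon $t$, let $\sum_b$ range over blocks with $t_b\in[0,t]$, and put $\tau_b^t=\tau_b\wedge(t-t_b)$. For any nonnegative function $\psi$ of state and age,

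$$H(t)=\mathbb E\sum_bG(\tau_b^t),\qquad \mathbb E\int_0^t\sum_{b\text{ resident at }s}\psi\,ds=\mathbb E\sum_b\int_0^{\tau_b^t}\psi(a)\bar G(a)\,da.\tag{5}$$

The second identity also holds for live nonresident blocks with $t_b\ge0$, with the age range $[\tau_b^t,t-t_b]$.

A conversation has at most one live episode at any time. By the mapping theorem (Last and Penrose 2017, Theorem 5.1), the states and ages of the episodes live at a fixed time form a Poisson process with intensity

$$N\,R^{-1}\bar G_x(a)\,\mu(dx)\,da.\tag{6}$$

### A.2. Proof of Theorem 1

Let $Y(s)$ count the live unexpired blocks at time $s$, resident or not. Then $\mathbb EY(s)=N\langle A(T)\rangle\le N$. Let $P_-(s)$ count the nonresident ones, and let $P_+(s)$ count the resident expired blocks.

Fix $K<s$, and let $u$ be the last time in $[s-K,s]$ at which unexpired content is evicted. Just before the last eviction at $u$, more than $N$ unexpired blocks are resident. Apart from the item then evicted, at most $Y(u)-N$ unexpired blocks are therefore missing after $u$. No further ones go missing by time $s$. If there is no such $u$, every missing unexpired block has age above $K$. In both cases,

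$$P_-(s)\le\sup_{u\in[s-K,s]}(Y(u)-N)^++K+Y_K(s),$$

where $Y_K$ counts the blocks of $Y$ whose episode has age or size above $K$.

The process $Y$ is a sum of $N$ i.i.d. stationary processes. Each is an integrable initial value plus a difference of two nondecreasing processes with linear means. The $L^1$ law of large numbers on a grid, together with monotonicity, shows that the supremum has mean $o(N)$. Also, $\mathbb EY_K/N$ does not depend on $N$ and tends to zero as $K\to\infty$. Hence

$$\lim_{N\to\infty}\limsup_{s\to\infty}\mathbb EP_-(s)/N=0.$$

If $\langle A(T)\rangle=1$, the same holds for $P_+$, because $P_+\le N-Y+P_-$.

By (5), as $t\to\infty$ and then $N\to\infty$,

$$\frac1{Nt}\,\mathbb E\sum_b\big(A(T)-A(\tau_b^t)\big)^+\to0.$$

Here the horizon contributes at most $t^{-1}\int_0^t\langle A(T)-A(T\wedge r)\rangle\,dr$, which tends to zero.

For each $x$, $G_x(s)$ is a continuous function of $A_x(s)$. Indeed, $A_x$ increases strictly until $G_x$ reaches one, and both are constant afterwards. So for each $\varepsilon>0$ and almost every $x$ there is $C_x<\infty$ with

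$$(G(T)-G(s))^+\le\varepsilon+C_x(A(T)-A(s))^+\quad\text{for all }s.$$

Discarding the states with large $C_x$, which have small mass, gives $(Nt)^{-1}\mathbb E\sum_b(G(T)-G(\tau_b^t))^+\to0$. This proves the first claim. When $\langle A(T)\rangle=1$, the same argument with $P_+$ controls the negative parts. ∎

### A.3. Proof of Theorem 2

*Step 1: A first-passage representation.* A session of size $R\le N$ is evicted when the total size of the sessions accessed after it exceeds $N-R$. This total is nondecreasing in the age $a$. For each $a$, it has the law of $D(a)$, the total size of the points of (6) with age at most $a$. The eviction age therefore has the law of

$$\tau=\inf\{a:D(a)>N-R\}.$$

With $\tau=0$ for $R>N$, we get $h^{\mathrm{LRU},(N)}=\langle\mathbb EG(\tau)\rangle/\Lambda$. The process $D$ has independent increments, mean $Nd$, variance $Nv$ and jump rate at least $N\lambda$.

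*Step 2: Moments.* Let $R\le N$, and let $\chi=D(\tau)-(N-R)$ be the overshoot. Given the past and its time, a jump exceeds $r$ with probability at most $\mu(R>r)/\lambda$. Each integer level is left at most once, so

$$\mathbb P(\chi>r)\le\lambda^{-1}\sum_{i\ge0}\mu(R>r+i).$$

All moments of $\chi$ are thus bounded, uniformly in $N$ and in the level crossed.

Put $\zeta=d(\tau)-1$. Since $\mathbb E\tau<\infty$, optional stopping gives

$$N\,\mathbb E\zeta=\mathbb E\chi-R,\qquad \mathbb E(N\zeta-\chi+R)^2=N\,\mathbb Ev(\tau).$$

As $v\le Cd$, it follows that

$$N|\mathbb E\zeta|+N\,\mathbb E\zeta^2\le CR.\tag{7}$$

For fixed $R$, we obtain $\tau\to t_0$ in $L^2$ and $N\mathbb E\zeta^2\to v(t_0)$. The central limit theorem for $D(d^{-1}(1+z/\sqrt N))$ shows that $\sqrt N\zeta$ converges in law to a centered normal variable of variance $v(t_0)$. Hence $N\zeta^2$ is uniformly integrable.

*Step 3: The overshoot.* Fix $n$. The time at which $D$ passes $N-R-n$ converges to $t_0$, and the next $n$ jumps occur within time $O_{\mathbb P}(1/N)$. Their conditional law given the past converges in total variation, in probability, to that of i.i.d. copies of $J$, where

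$$\mathbb P(J=i)\propto i^{-1}\langle\bar G(t_0)\mathbf 1\{R=i\}\rangle .$$

The overshoot at level $N-R-n$ is tight, uniformly in $n$ and $N$. Let $N\to\infty$ and then $n\to\infty$. The renewal theorem for span one gives $\mathbb P(\chi=i)\to\mathbb P(J\ge i)/\mathbb EJ$ for $i\ge1$. Therefore

$$\mathbb E\chi\to\frac{\mathbb E[J(J+1)]}{2\,\mathbb EJ}=\frac12+\frac{v'(t_0)}{2d'(t_0)}.$$

*Step 4: Expansion.* The functions $\Gamma_x'$ are uniformly bounded, uniformly Lipschitz and differentiable at $1$. Expanding $G(\tau)=\Gamma(1+\zeta)$ and using Steps 2 and 3 gives the stated limit of $N(\mathbb EG(\tau)-G(t_0))$ for each state. This quantity is at most $CR$ in absolute value, by (7) if $R\le N$ and trivially otherwise. Dominated convergence completes the proof. ∎

## Appendix B. Proofs of Results in Section 5

### B.1. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* As a function of the price, the supremum in (1) is convex, nonincreasing and lower semicontinuous, with values in $[0,1]$. It is therefore continuous, and the minimum in (1) exists.

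Define the loss $\ell_x(s)=\sup\phi_x-\phi_x(s)\ge0$, and let $V(s)$ be the number of empty slots. By (5), every online policy satisfies

$$N\Lambda h^*t-H(t)=\nu\,\mathbb E\int_0^tV(s)\,ds+\mathbb E\sum_b\ell(\tau_b^t).\tag{8}$$

The right side is nonnegative, which proves the upper bound.

For a price $z>0$, let $T^-(z)$ and $T^+(z)$ be the smallest and largest maximizers of $G-zA$ on $[0,\infty]$. Every maximizer has $A\le1/z$. For nearby prices we may thus restrict to the compact set $\{A\le2/z\}$. The right and left derivatives of the maximum are then $-A(T^-(z))$ and $-A(T^+(z))$.

If $\nu>0$, minimality in (1) gives $\langle A(T^-(\nu))\rangle\le1\le\langle A(T^+(\nu))\rangle$. Randomize between these two timers so that $\langle A(T)\rangle=1$. Then $\langle G(T)\rangle=\nu+\langle\sup\phi\rangle=\Lambda h^*$.

If $\nu=0$, convexity gives $\langle A(T^-(1/n))\rangle\le1$ for all $n$, while $G(T^-(1/n))\to p$. By continuity of $G$ and Fatou's lemma, $T=\liminf_nT^-(1/n)$ is optimal.

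Theorem 1 now gives the convergence. ∎

For any timers with $\langle A(T)\rangle\le1$,

$$\Lambda h^*-\langle G(T)\rangle=\nu\big(1-\langle A(T)\rangle\big)+\langle\ell(T)\rangle .\tag{9}$$

When $\nu>0$, optimal timers therefore satisfy $\langle A(T)\rangle=1$ and maximize $\phi_x$ for almost every $x$. We discard the exceptional states.

*Proof of Corollary 1.* (a) By Theorem 3 of Gao et al. (2026), WAQ-LRU with quotas $\alpha_c$ has limit $\langle G(t_c)\rangle/\Lambda$. Here $t_c$ is the constant timer at which workflow $c$ contributes $\alpha_c$ to $\langle A\rangle$. Suppose this limit is $h^*$ and $\alpha_c>0$. By (9), $t_c\in(0,\infty)$ maximizes $\phi$ at every reachable turn $j$. The first-order condition is

$$p_{c,j}\big(F_c'(t_c)+\nu F_c(t_c)\big)=\nu>0.$$

Hence $p_{c,j}$ does not depend on $j$.

(b) Take $M=k$, $R_j=j$, gaps uniform on $[1,1+\delta]$, and $\lambda$ such that $\Lambda=1$. Then $t_0=1$, so LRU has limit zero. With one workflow, WAQ-LRU is LRU. Now use the timer $1+\delta$ with probability $1/(1+\delta)$, and zero otherwise. Then $\langle A(T)\rangle\le1$, so (9) gives

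$$h^*\ge\frac{k-1}{(k+1)(1+\delta)}.$$

Take $k$ large and $\delta$ small. ∎

### B.2. The Cache Contents under WLS

Assume the hypotheses of Theorem 4, and define $\sigma^2$ and $\rho>0$ by (3) with the given weights.

For $a\le T$, optimality gives $\bar G(a)\ge G(T)-G(a)\ge\nu\int_a^T\bar G$. This differential inequality yields $\int_a^T\bar G\le e^{-\nu a}/\nu$. Moreover, $\ell(a)\le\bar G(a)$ for $a\le T$, and $\ell(a)\le\nu\bar G(T)$ on $[T,T+1]$. Since $\bar G$ is nonincreasing, uniformly in the state,

$$\bar G(a)+\ell(a)\le Ce^{-\nu a},\qquad 0\le a\le T+1.\tag{10}$$

In particular, $T_x=\infty$ implies $p_x=1$. Since $\langle A(T)\rangle=1$, it follows that $\gamma>0$ whenever all $p_x<1$.

Let $Y(s,y)$ count the live admitted blocks, resident or not, whose score at time $s$ exceeds $y$. Its mean is $Nm(y)$, where

$$m(y)=\big\langle A((T-y/w)^+)\mathbf 1\{T>0\}\big\rangle .$$

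The function $m$ is Lipschitz and $m(0)=1$. By dominated convergence, its almost-everywhere derivative tends to $-\rho$ as $y\to0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$.

**Lemma B.1 (Concentration).** *Let $|y|,|y'|\le w_-$, and let $Z$ be one of the following.*

*(a) The total size of the episodes of a given kind that begin, end, or cross a given score level in an interval of length $r$.*

*(b) $Y(s,y)-Y(s',y)$, with $r=|s-s'|$.*

*(c) $Y(s,y)-Y(s,y')$ with $r=|y-y'|$, or $Y(s,y)$ with $r=1$.*

*Then $\mathbb E(Z-\mathbb EZ)^{2k}\le C_k(1+Nr)^k$. Hence, for each $\varepsilon>0$, w.o.p. $|Z-\mathbb EZ|\le N^\varepsilon\sqrt{1+Nr}$.*

*Proof.* Write $Z$ as a sum of contributions $f$ of single conversations. Its $i$th cumulant is $N\int f^i$, where the integral is against the intensity of conversations for $N=1$. It suffices to show $\int|f|^i\le C_ir$.

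In (a), $f\le Q$, and its integral over the arrival time is at most $3rQ$. Thus $\int f^i\le3r\lambda\mathbb EQ^i$. In (b), $|f|$ is bounded by a contribution of type (a). In (c), formula (6) and $A(T)\le1/\nu$ give $\int|f|^i\le Cr\langle R^{i-1}\rangle$. ∎

Put $r_N=N^{-0.4}$ and $\eta=N^{-0.6}$. The next lemma shows that, over a short interval, WLS acts as a threshold on scores, with error $o(N^{-1/2})$.

**Lemma B.2 (A Common Threshold).** *Fix $s_0\ge2N$ and let $\xi=Y(s_0,0)-N$. W.o.p. there is $\theta=(1+o(1))\xi/(N\rho)=O(N^{-0.49})$ such that the following hold whenever $|s-s_0|\le r_N$.*

*(i) Every live admitted block with score above $\theta+\eta$ is resident at time $s$.*

*(ii) Some admitted block is evicted during $(s-\eta,s]$. Every resident block of age at least $\eta$ at time $s$ is admitted and has score above $\theta-2w_+\eta$.*

*On the same event, (i) and (ii) hold with the same $\theta$ if we add one conversation with $Q\le N^{0.1}$ whose last access lies in $[s_0-N+1,s_0]$.*

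*Proof.* Choose $a_0\in(0,1)$ so small that

$$\mu(T\ge a_0)-\langle G(T+a_0)\mathbf 1\{T>0\}\rangle\ge3\gamma/4.$$

This is possible because the left side tends to $\gamma$ as $a_0\downarrow0$. The following hold w.o.p.

1. $Y(s,N^{-0.45})<N-\sqrt N$ for all $s\in[s_0-N-1,s_0+1]$.
2. $|\xi|\le N^{0.51}$, and $|Y(s,y)-Nm(y)-\xi|\le N^{0.35}$ for all $|s-s_0|\le3r_N$ and $|y|\le r_N$.
3. In each interval of length $\eta$ within $[s_0-1,s_0+1]$, the blocks of episodes that begin with $T\ge a_0$ outnumber those of admitted episodes that end with $W\le T+a_0$ by at least $\gamma N\eta/2$.
4. At no time in $[s_0-1,s_0+1]$ does a live episode have age in $(N,T+1]$.

For properties 1–3, apply Lemma B.1 and a union bound on a grid of mesh $1/N$. The change within a grid cell is bounded by sums of types (a) and (c) with $r=O(1/N)$, so it is at most $N^{0.01}$ w.o.p. Property 4 follows from (6) and (10). The added conversation satisfies property 4 and changes each count by at most $N^{0.1}$, which does not affect the argument below.

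Define $\theta$ by $m(\theta)=1-\xi/N$, and put $z=N^{-0.62}$. Property 2 gives

$$N-o(N\eta)\le Y(s,\theta+z)<N,\qquad |s-s_0|\le3r_N.\tag{11}$$

WLS evicts a block of score above $y$ at time $s$ only if $Y(s,y)>N$. So no block with score above $\theta+z$ is evicted in the window of (11). By property 1, a block evicted in $[s_0-N-1,s_0-3r_N]$ had score at most $N^{-0.45}$. From time $s_0-2r_N$ on, its score is at most $N^{-0.45}-w_-r_N<\theta$. Property 4 excludes older blocks. Hence, for $|s-s_0|\le2r_N$, all live admitted blocks with score above $\theta+z$ are resident. This proves (i).

Suppose no admitted block with score above $\theta-w_+\eta$ is evicted during $(s-\eta,s]$. Consider the blocks counted by $Y(s-\eta,\theta+z)$, together with those that begin in this interval with $T\ge a_0$. Their scores stay above $\theta-w_+\eta$. They can therefore leave only when their episodes end, at ages at most $T+a_0$. By (11) and property 3, more than $N$ of them are resident at time $s$, which is impossible.

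So such an eviction occurs. At that moment the cache holds no filler and no block of lower score. Scores then fall by at most $w_+\eta$ before time $s$. This proves (ii). ∎

Let $L^N_{y,a}(u)$ be the sum of the values (4) over all accesses in $(s_0-u/N,s_0]$. Its law does not depend on $s_0$.

**Lemma B.3 (Local Flow).** *If $0\le a_N\to0$, then for every $y$ and every $K<\infty$,*

$$\mathbb E\sup_{u\le K}L^N_{y,a_N}(u)\to\mathbb E\sup_{u\le K}L_y(u),\qquad \mathbb E\sup_{u\ge0}L^N_{y,a_N}(u)\to q(y)<\infty.$$

*The suprema over $u\le K$ are bounded in $L^2$. With probability tending to one, no conversation has two accesses in $(s_0-K/N,s_0]$.*

*Proof.* The expected number of accesses that share this window with another access of the same conversation is at most $2K\lambda\,\mathbb E\sum_j\mathbf 1\{W_j\le K/N\}$, which tends to zero. The remaining accesses, with their rescaled times and values, form a Poisson process. Its intensity converges in total variation to that of the jumps of $L_y$ on $[0,K]$.

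The supremum over $u\le K$ is at most the total size of the episodes ending in the window. This is bounded in $L^2$ by Lemma B.1, so the first limit follows.

For large $N$, the drift of $L^N_{y,a_N}$ is at most $\langle G(T+a_N)\rangle-\mu(T>0)\le-\gamma/2$. On $[n,n+1]$, bound the process by summing the first terms of (4) up to $n+1$ and the second terms up to $n$. This bound has mean at most $\Lambda-\gamma n/2$, and its sixth central moment is at most $Cn^3$ by Lemma B.1. Its positive part therefore has mean $O(n^{-2})$. The range $u\ge K$ thus contributes $O(1/K)$, uniformly in large $N$. Let $K\to\infty$. ∎

### B.3. Proof of Theorem 4

We bound the right side of (8) per unit time as $t\to\infty$. For an admitted block,

$$\ell(\tau_b^t)\le\ell\big(\tau_b^t\wedge(T+1)\big)+\nu\big(A(\tau_b^t)-A(T+1)\big)^+.\tag{12}$$

*Blocks kept too long.* By (5), the second terms in (12) sum to $\nu$ times the integrated number of resident admitted blocks of age above $T+1$. At each time after $2N$, this number is at most $N$, and is zero w.o.p. by Lemma B.2(ii). Their contribution per unit time is $o(1)$.

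*Eviction ages.* The first term in (12) is bounded, by (10). We may therefore ignore episodes that begin before $2N$ or after $t-N-1$. We may also ignore states whose past and present sizes sum to more than $N^{0.1}$, since their mass is $O(N^{-k})$ for every $k$.

For any other block, apply Lemma B.2 with its own conversation, stopped at $t_b$, as the added one. If $T>N-1$, take $s_0=t_b+N-1$. Part (i) gives $\tau_b\ge N-2$ w.o.p., and the loss is then exponentially small by (10).

If $T\le N-1$, take $s_0=t_b+T$. Parts (i) and (ii) give, w.o.p.,

$$w\,|\tau_b-T|\le|\theta|+C\eta .$$

By (6), $\mathbb E\xi^2=N\sigma^2$. Writing $\mathcal G$ for the event of the lemma, we obtain, uniformly over these blocks,

$$\mathbb E\big[w^2(\tau_b-T)^2;\,\mathcal G\big]\le\frac{\sigma^2/\rho^2+o(1)}{N}.\tag{13}$$

The derivative $\ell'=\nu\bar G-g$ is bounded. If $\beta>0$, it is uniformly $\beta$-Hölder and vanishes at $T$. Thus $\ell(s)\le C|s-T|^{1+\beta}$ for $|s-T|\le1$. By (13) and Jensen's inequality, admitted blocks contribute $O(N^{(1-\beta)/2})$ per unit time.

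*Fillers and empty slots.* Let $U_y(s)$ be $N$ minus the number of resident $y$-preferred blocks, and put $U=U_\infty$. Fix $s_0\ge2N$ and work on the event of Lemma B.2.

The last eviction of a $y$-preferred block up to time $s_0$ lies in $(s_0-\eta,s_0]$. Just after it, the cache holds $N$ blocks, all $y$-preferred. Later, such blocks leave only as hits, and by (ii) they do so at ages at most $T+r_N$. Hence $U_y(s_0)\le\sup_uL^N_{y,r_N}(u)$. Since $U_y\le N$ always, Lemma B.3 gives

$$\mathbb EU_y(s_0)\le q(y)+o(1),\quad\text{uniformly in }s_0\ge2N.\tag{14}$$

A filler has $\ell=\nu A-G\le\nu A$. By (5), fillers and empty slots together contribute at most $\nu q(\infty)+o(1)$ per unit time. Add the three contributions and divide by $N\Lambda$. ∎

### B.4. Proof of Theorem 5

In a pinned state,

$$\phi(\infty)-\phi(s)\ge(\nu'-\nu)\big(A(\infty)-A(s)\big),\tag{15}$$

so all maximizers have the same value of $A$. The timers of Definition 2 are therefore optimal, and the hypotheses of Theorem 4 hold. Also $\sigma^2\ge1$, and $q$ takes finitely many values, all finite. Hence $0<\kappa<\infty$.

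#### B.4.1. WLS Loses at Most $\kappa+o(1)$

In a timed state, $\ell(s)=(\tfrac12+o(1))\,w\bar G(T)(s-T)^2$ as $s\to T$. By (13) and the rest of Section B.3, admitted blocks contribute to (8), per unit time, at most

$$\Big\langle\frac{\bar G(T)}{2w}\mathbf 1\{0<T<\infty\}\Big\rangle\frac{\sigma^2}{\rho^2}+o(1)=\frac{\sigma^2}{2\rho}+o(1).$$

By (5), a resident filler block of age $a$ incurs loss at rate $\nu-g(a)/\bar G(a)\le\nu$. W.o.p. all resident fillers have age below $\eta$, and this rate is then at most $\nu-g(0)+C\eta$. Moreover,

$$\nu V+\sum_{\text{resident filler blocks}}\big(\nu-g(0)\big)=\int_0^\nu U_y\,dy.$$

Only finitely many distinct $U_y$ occur. By (14), fillers and empty slots contribute at most $\int_0^\nu q(y)\,dy+o(1)$. Thus

$$\limsup_{N\to\infty}N\Lambda\big(h^*-h^{\mathrm{WLS},(N)}\big)\le\kappa .$$

#### B.4.2. Every Policy Loses at Least $\kappa-o(1)$

*Step 1: A running cost.* Fix $\varepsilon\in(0,1)$. For $\delta>0$, define

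$$\psi(a)=\begin{cases}\min\{(1-\varepsilon)w|a-T|,\ \delta\}&\text{in timed states},\\ (1-\varepsilon)(\nu-g(0))&\text{in rejected states, if }a\le\delta,\\ \delta&\text{otherwise}.\end{cases}$$

For small enough $\delta\le\nu$, we have $\psi\ge\delta$ in rejected states, and

$$\ell(s)\ge\int_{s\wedge T}^{\max\{s,T\}}\psi(a)\bar G(a)\,da\qquad\text{for all }s.\tag{16}$$

For pinned states, this is (15). For the others, Taylor expansion proves it on a neighborhood of $T$ that does not depend on $\delta$. Outside that neighborhood, uniqueness of the maximizer and $\ell\ge\nu A-1$ give $\ell\ge c(1+A)$ for some $c>0$. The right side of (16) is at most $C\delta(1+A(s))$, so (16) follows.

Uniqueness and (15) also show that for each $\varepsilon'>0$,

$$(G(T)-G(s))^+\le\varepsilon'+C_{\varepsilon'}\,\ell(s).\tag{17}$$

*Step 2: A random time.* Take any sequence of policies. It suffices to consider subsequences on which $N(h^*-h^{\pi_N,(N)})$ is bounded. Choose horizons $t_N\ge N^2$ such that

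$$\mathcal R_N:=N\Lambda h^*-H(t_N)/t_N=N\Lambda\big(h^*-h^{\pi_N,(N)}\big)+o(1).$$

Let $S$ be uniform on $[0,t_N]$ and independent of everything else. The input seen from $S$ has its stationary law.

Call a live block *misplaced* if it is resident and expired, or nonresident and unexpired. At time $S$, put

$$\mathcal C_1=\nu V+\sum_{\text{resident filler blocks}}\psi,\qquad \mathcal C_2=\sum_{\text{misplaced admitted blocks}}\psi .$$

By (10), the unexpired blocks of episodes begun before time $0$ have total expected remaining lifetime $O(N)=o(t_N)$. Therefore (5), (8) and (16) give

$$\mathcal R_N\ge\mathbb E\mathcal C_1+\mathbb E\mathcal C_2-o(1).\tag{18}$$

Let $U$ count the empty slots and resident filler blocks at time $S$. Since $\mathcal C_1\ge\delta U$, we have $\mathbb EU=O(1)$.

*Step 3: The fluctuation term.* Among the admitted blocks at time $S$, let $P_-$ count those that are unexpired and nonresident, and $P_+$ those that are expired and resident. With $\xi=Y(S,0)-N$, counting slots gives $P_--P_+=\xi+U$. Hence

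$$\max\{P_-,P_+\}\ge|\xi|-U.$$

For $z<\delta$, an admitted block with $\psi\le z$ is timed and has absolute score at most $z/(1-\varepsilon)$. Count the live blocks of this kind separately for positive and for nonpositive scores, and let $Z(z)$ be the larger count. Then

$$\mathcal C_2\ge\int_0^\delta\big(|\xi|-U-Z(z)\big)^+dz .$$

Substitute $z=u/\sqrt N$. By (6), $\xi/\sqrt N$ converges in law to $\sigma\mathcal N$, with $\mathcal N$ standard normal. By Lemma B.1, $Z(u/\sqrt N)/\sqrt N\to\rho u/(1-\varepsilon)$ in probability. Fatou's lemma gives

$$\liminf_N\mathbb E\mathcal C_2\ge\int_0^\infty\mathbb E\Big(\sigma|\mathcal N|-\frac{\rho u}{1-\varepsilon}\Big)^+du=(1-\varepsilon)\frac{\sigma^2}{2\rho}.\tag{19}$$

*Step 4: The vacancy term.* At time $S$, let $U_y'$ count the empty slots and the resident filler blocks with age at most $\delta$ and $g(0)\le y$. Then

$$\mathcal C_1\ge(1-\varepsilon)\int_0^\nu U_y'\,dy.$$

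Fix $K$ and let $I=(S-K/N,S]$. Let $\mathcal E$ be the event that no conversation has two accesses in $I$, and that every episode ending in $I$ with $W\le T$ is fully resident when it ends.

We claim that $\mathbb P(\mathcal E)\to1$. Lemma B.3 handles the first requirement. By (8) and (17), the expected number of blocks missed at age at most $T$ during $[0,t_N]$ is at most

$$N+\mathbb E\sum_b\big(G(T)-G(\tau_b^{t_N})\big)^+\le N+t_N\big(\varepsilon'N\Lambda+C_{\varepsilon'}\mathcal R_N\big).$$

The term $N$ covers episodes begun before time $0$. Each such miss lies in $I$ with probability at most $K/(Nt_N)$, and $\mathbb P(S<K/N)\to0$. The second requirement therefore fails with probability at most $K\Lambda\varepsilon'+o(1)$. As $\varepsilon'$ is arbitrary, the claim follows.

Let $u\le K$ and $K/N\le\delta$. Consider a block that is resident at $S$ and not counted in $U_y'$. Either it was resident at $S-u/N$ and its episode has not ended, or it belongs to a $y$-preferred episode begun since then. On $\mathcal E$, there are at most $N-L^N_{y,0}(u)$ such blocks, where $L^N_{y,0}$ is taken at $s_0=S$. Thus

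$$U_y'\ge\mathbf 1_{\mathcal E}\,\sup_{u\le K}L^N_{y,0}(u).$$

Apply Lemma B.3, including its $L^2$ bound, and then let $K\to\infty$. This gives $\liminf_N\mathbb EU_y'\ge q(y)$, and hence

$$\liminf_N\mathbb E\mathcal C_1\ge(1-\varepsilon)\int_0^\nu q(y)\,dy.\tag{20}$$

Combining (18)–(20) and letting $\varepsilon\downarrow0$ yields $\liminf_N\mathcal R_N\ge\kappa$. Apply this to policies within $N^{-2}$ of $h^{\mathrm{OPT},(N)}$. Together with Section B.4.1, it proves both expansions. ∎
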